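# The Computational Limit of Batch Learning From Logged Data With Linear Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning methods often penalize a policy by a feedback-free divergence from the logging policy. We ask how closely an efficient learner can approach the best regularized risk of a linear softmax policy. We assume a fixed number of actions, a known logging policy with overlap, and a regularizer that is Lipschitz in the logits. The answer is a quantity $\Gamma$, defined by optimizing over costs and logits that are uncorrelated. A polynomial-time algorithm attains regret $\Gamma+o(1)$ from logged bandit feedback. Already for context-independent logging, no polynomial statistical query learner improves on $\Gamma$ by a constant. Under a planted constraint satisfaction hypothesis, neither does any polynomial-time learner, whatever policy it outputs and even with missing-feedback samples. For KL regularization, $\Gamma$ equals the best regret attainable without data. For reverse KL regularization of weight at least one, it is zero. For a suitable sum of the two, bandit feedback raises the limit by a factor linear in the number of actions, compared with full feedback.

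## 1 Introduction

In batch learning from logged data, each sample records a context, the action taken by a logging policy, its propensity score, and the cost of that action. Aminian et al. (2022) consider logs in which the cost is often missing. They regularize the risk by the KL or reverse KL divergence to the logging policy, since neither depends on feedback. Their risk bounds treat the two divergences symmetrically. Yet in their experiments with linear softmax policies, the method based on reverse KL usually performs much better.

Sample complexity does little to distinguish these regularizers. Under overlap, either regularized risk can be minimized with polynomially many samples if computation is free. We therefore study what a regularizer makes achievable when computation is limited.

Bandit feedback affects this question. A learner that sees the whole cost vector can take a gradient step that depends on that vector arbitrarily. Inverse propensity scoring (IPS) only estimates steps that are affine in the cost vector. Such steps cannot detect a good policy whose logits are uncorrelated with the costs. We show that this obstruction determines the computational limit exactly.

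Throughout, the number $k$ of actions is fixed, the logging policy is known and has overlap, and the regularizer is Lipschitz in the logits. Our contributions are as follows:

- We define $\Gamma$ and give a polynomial-time algorithm whose regret against the regularized linear softmax class is $\Gamma+o(1)$ (Theorem 4.1).
- We prove a matching lower bound for each context-independent logging policy (Theorem 4.2). It is unconditional for statistical query learners and holds for all polynomial-time learners under Hypothesis 3.1. The output policy need not belong to the softmax class.
- We evaluate the limit for the two divergences. Bounded regularizers, including KL, give no worst-case advantage over ignoring the data. For reverse KL, the smallest weight that gives $\Gamma=0$ for all logging policies is exactly one (Propositions 5.1 and 5.2).
- We exhibit a computational price of bandit feedback. For even $k$, uniform logging and a suitable sum of the two divergences, $\Gamma$ is at least $k/40$ times the regret efficiently attainable with full feedback (Theorem 5.3).

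## 2 Related Works

**Regularized batch learning:** Counterfactual risk minimization has been regularized by the empirical variance (Swaminathan and Joachims, 2015), the chi-square divergence (Wu and Wang, 2018), and KL divergences (Ma et al., 2019; Aminian et al., 2022). Reductions to cost-sensitive classification are efficient given an optimization oracle (Beygelzimer and Langford, 2009; Wang et al., 2024). We assume no such oracle.

**Optimization of softmax policies:** The closest results in off-policy learning are those of Chen et al. (2019) and Aouali and Sakhi (2025). They exhibit bad optimization landscapes and recommend surrogate objectives. Reward-weighted likelihood goes back to Dayan and Hinton (1997). These works do not give lower bounds for general learners.

**Hardness of supervised learning:** Ben-David et al. (2012) identify an essentially optimal convex surrogate for margin classification. Feldman et al. (2012) and Daniely (2016) prove hardness of agnostically learning halfspaces, and we borrow from them the use of moment matching and low-degree feature maps. Their losses are bounded, so rare large logits cost almost nothing. Reverse KL charges for large logits, which is our main technical difficulty. For supervised losses, Gopalan et al. (2026) develop general hardness results and characterize optimal rounding factors through entropy. Our limit differs from its full-feedback counterpart, as Theorem 5.3 shows. Matching one algorithm with one lower bound for every objective follows the pattern of Raghavendra (2008).

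**Planted problems:** Feldman et al. (2018) introduced the planted model used below and proved lower bounds for statistical algorithms. Kothari et al. (2017) proved related sum-of-squares lower bounds. Our construction also uses the removal of low-degree Fourier coefficients (Alon et al., 2003) and the composition of dual polynomials (Sherstov, 2013).

## 3 Preliminaries

**Notations:** We write $\Delta$ for the probability simplex on $[k]$, $e_a$ for its vertices, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For $u\in\{\pm1\}^M$, let $u^U=\prod_{j\in U}u_j$. A law on $\{\pm1\}^M$ is *$K$-wise uniform* if $\mathbb E u^U=0$ whenever $1\le|U|\le K$.

**Divergence Measures:** For fully supported $p\in\Delta$ and $z\in\mathbb R^k$, put
$$\Phi_p(z)=\log\sum_a p_ae^{z_a},\qquad \sigma_p(z)_a=p_ae^{z_a-\Phi_p(z)}.$$
Following Aminian et al. (2022), we call $\mathrm{KL}(\sigma_p(z)\|p)$ the KL divergence, and
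$$\mathrm{KL}(p\|\sigma_p(z))=\Phi_p(z)-\langle p,z\rangle$$
the reverse KL divergence. Both are Lipschitz in $z$. Only the first is bounded.

**Problem Formulation:** A context is a feature matrix $X\in\mathbb R^{k\times d}$ with $\|X\|\le1$ and an unknown distribution. The logging policy $\pi_0$ is known and satisfies $\pi_0(a|x)\ge\nu>0$. Feedback lies in $[-1,0]$ and may be random, with mean $c(x,a)$. The learner receives $n$ independent known-feedback samples $(x_i,a_i,p_i,c_i)$ and $m$ missing-feedback samples $(x_j,a_j,p_j)$. The true risk is
$$R(\pi)=\mathbb E\sum_a\pi(a|X)c(X,a).$$

The comparators are the policies $\pi_\theta(\cdot|x)=\sigma_{\pi_0(\cdot|x)}(x\theta)$ with $\|\theta\|\le B$, where $B\ge1$. If $\pi_0$ is linear softmax, this is the usual linear softmax class centered at $\pi_0$.

A regularizer $\Omega(z,p)\ge0$ is *admissible* if $\Omega(0,p)=0$, it is $L$-Lipschitz in $z$, and it can be evaluated to inverse-polynomial accuracy in polynomial time. We treat $k,\nu,\Omega$ as fixed. The regret of a learned policy is
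$$\mathrm{Reg}(\hat\pi)=\mathbb E R(\hat\pi)-\min_{\|\theta\|\le B}\Big\{R(\pi_\theta)+\mathbb E\,\Omega\big(X\theta,\pi_0(\cdot|X)\big)\Big\}.$$
An $\varepsilon$-minimizer of the regularized risk has regret at most $\varepsilon$. Lower bounds on regret therefore also apply to minimizing that objective. With unlimited computation, regret $\varepsilon$ needs only $\mathrm{poly}(d,B,1/\varepsilon)$ samples, by IPS and Hoeffding's inequality on a net of the parameter ball.

**Efficient Learners:** A *polynomial-time learner* uses $\mathrm{poly}(d,B)$ samples and time, and outputs any policy that can be sampled in polynomial time. A *polynomial statistical query (SQ) learner* (Kearns, 1998) adaptively requests expectations of $\mathrm{poly}(d,B)$ functions of one logged sample. Each function is bounded by one, and each answer has adversarial error at most $1/\mathrm{poly}(d,B)$. Its computation and output policy are unrestricted.

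Fix a law $Q$ on $\{\pm1\}^M$ and draw a uniform secret $s\in\{\pm1\}^N$. A *planted sample* is a pair $(I,y)$, where $I=(i_1,\dots,i_M)$ is a uniform tuple of distinct indices, $u\sim Q$, and $y_j=u_js_{i_j}$. In a *null sample*, $y$ is uniform and independent of $I$.

**Hypothesis 3.1 (noisy planted constraint satisfaction).** There is $c_0>0$ with the following property. For every sufficiently large $K$ and every fixed, fully supported, $K$-wise uniform $Q$, circuits of size $N^{c_0K}$ distinguish planted samples from null samples with advantage $o(1)$ as $N\to\infty$.

This hypothesis is unproved. It is supported by the lower bounds of Feldman et al. (2018) and Kothari et al. (2017). Full support supplies the noise that defeats Gaussian elimination.

## 4 Bounds on the Regret of Efficient Learners

All proofs are in the appendices. For a logging vector $p$, write
$$J_c(z)=\langle c,\sigma_p(z)\rangle+\Omega(z,p),$$
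and define
$$\Gamma(p)=\sup_{\operatorname{Cov}(C,Z)=0}\Big\{\min_a\mathbb E C_a-\mathbb E J_C(Z)\Big\}.\tag{1}$$
The supremum is over finitely supported pairs $(C,Z)\in[-1,0]^k\times\mathbb R^k$ whose $k\times k$ cross-covariance matrix vanishes. We call the expression in braces the *value* of the pair. It is the advantage, net of regularization, of the logits $Z$ over the best constant action. Clearly $0\le\Gamma(p)\le1$.

Define $\Gamma_{\rm full}(p)$ by the same formula, restricted to pairs with $C\in\{-1,0\}^k$ and $\mathbb E[Z|C]$ constant. This restriction is stronger, so $\Gamma_{\rm full}\le\Gamma$.

**Theorem 4.1.** *In the setting of Section 3, let $\Omega$ be admissible. Algorithm 1 runs in time $\mathrm{poly}(n,d,B)$, uses no missing-feedback samples, and satisfies*
$$\mathrm{Reg}(\hat\pi)\le\mathbb E\,\Gamma\big(\pi_0(\cdot|X)\big)+O\big(B/\sqrt n\big),$$
*where the constant depends only on $k,\nu,L$. The same bound is attainable with $nd$ statistical queries of tolerance $(nd)^{-1/2}$. If each sample reveals the costs of all actions, a variant attains the bound with $\Gamma_{\rm full}$ in place of $\Gamma$.*

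Our main result is that the leading term cannot be reduced.

**Theorem 4.2.** *Fix $k\ge2$, a fully supported rational $p\in\Delta$, an admissible $\Omega$, and $\varepsilon>0$. Consider instances with $\pi_0(\cdot|x)\equiv p$ and random feedback in $\{-1,0\}$.*

1. *No polynomial SQ learner has regret at most $\Gamma(p)-\varepsilon$ on all such instances.*
2. *Under Hypothesis 3.1, no polynomial-time learner has this guarantee.*

*Both statements allow the learner to use missing-feedback data.*

The proof realizes any uncorrelated pair $(C,Z)$ inside a planted problem. The logits are a polynomial of degree $D'$ in hidden bits. Given the feedback of any one action, those bits are $K$-wise uniform, and $K/D'$ can be made arbitrarily large.

Because $\Omega$ may be unbounded, the polynomial must approximate $Z$ in $L_1$. The key step, Lemma B.2, constructs a degree-$D$ polynomial whose $L_1$ norm drops exponentially under a $\Lambda D$-wise uniform law, for any fixed $\Lambda$. Switching to this law suppresses unwanted values of the polynomial without changing any low-order moment.

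## 5 Feedback-Free Regularization by KL and Reverse KL

We first consider bounded regularizers. These include every multiple of the KL, chi-square, Hellinger and total variation divergences.

**Proposition 5.1.** *If $\Omega$ is admissible and bounded, then*
$$\Gamma(p)=\min_{q\in\Delta}\ \max_{c\in\{-1,0\}^k}\Big\{\langle c,q\rangle-\inf_zJ_c(z)\Big\}.\tag{2}$$
*When $\pi_0\equiv p$, playing the minimizing $q$ attains this regret without data. For $\Omega=\lambda\,\mathrm{KL}(\sigma_p(z)\|p)$, the value is positive for every $\lambda>0$. For uniform $p$ it equals*
$$\max_{0\le j\le k}\Big\{\lambda\log\Big(1+\frac jk\big(e^{1/\lambda}-1\big)\Big)-\frac jk\Big\}.$$

Reverse KL behaves differently. Let $h(\lambda)=1-\lambda+\lambda\log\lambda$ for $0<\lambda\le1$, and $h(\lambda)=0$ for $\lambda\ge1$.

**Proposition 5.2.** *For $\Omega=\lambda\,\mathrm{KL}(p\|\sigma_p(z))$,*
$$\frac1k\sum_a(1-p_a)\,h\Big(\frac{\lambda}{1-p_a}\Big)\le\Gamma(p)\le h(\lambda).$$
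*In particular, $\Gamma(p)=0$ for $\lambda\ge1$, and $\Gamma(p)>0$ for $\lambda<1-\min_ap_a$. Moreover, projected stochastic gradient ascent on the reward-weighted log-likelihood has regret at most $h(\lambda)+B\sqrt{2/n}$, simultaneously for all $\lambda>0$.*

For uniform logging, the two bounds on $\Gamma$ meet as $k\to\infty$. In that limit, reward-weighted likelihood is optimal among the learners covered by Theorem 4.2.

Combining the two divergences separates bandit feedback from full feedback.

**Theorem 5.3.** *Let $k$ be even and $p$ uniform. Put $\lambda=(1-\frac1k)(1-\frac1{5k})$ and*
$$\Omega(z,p)=\lambda\,\mathrm{KL}(p\|\sigma_p(z))+\lambda'\,\mathrm{KL}(\sigma_p(z)\|p).$$
*For all sufficiently large $\lambda'$, we have $\Gamma(p)>0$ and $\Gamma(p)\ge\frac k{40}\,\Gamma_{\rm full}(p)$.*

Both quantities are small in this example, but neither depends on $d,B,n$ or $m$. For even $k>40$, there is thus a guarantee that is efficiently attainable with full feedback and statistically attainable from the logs, but out of reach for the learners in Theorem 4.2.

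## 6 Algorithm

Let $\mathcal N$ be the grid in $[-2B,2B]^k$ that contains $0$ and has mesh $2B/\lceil\sqrt n\rceil$. Given logits $z$ and a logging vector $p$, consider this linear program in $q\in\Delta$, $b\in\mathbb R^k$, $A\in\mathbb R^{k\times k}$ and $\gamma\in\mathbb R$:
$$\min\gamma\quad\text{s.t.}\quad\langle c,q\rangle+\langle b+Ac,\,y\rangle\le J_c(z+y)+\gamma\quad\forall c\in\{-1,0\}^k,\ y\in\mathcal N.\tag{3}$$
Fix a deterministic solver and denote its action distribution by $q(z,p)$. Choosing the action distribution and the estimator in one program is in the spirit of Lattimore and Szepesvári (2020).

**Algorithm 1.** Set $\theta_1=0$ and $G=3\sqrt k\,(1+2L)/\nu$. For $t=1,\dots,n$:

1. Solve (3) at $z=x_t\theta_t$ and $p=\pi_0(\cdot|x_t)$, obtaining $b_t$ and $A_t$.
2. Form the IPS estimate $\hat c_t=c_te_{a_t}/p_t$ and the direction $g_t=x_t^\top(b_t+A_t\hat c_t)$.
3. Let $\theta_{t+1}$ be the projection of $\theta_t-\frac{B}{G\sqrt n}g_t$ onto the ball of radius $B$.

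Draw $t$ uniformly from $[n]$ and output $\hat\pi_t(\cdot|x)=q\big(x\theta_t,\pi_0(\cdot|x)\big)$.

The direction $g_t$ is not required to be the gradient of any loss. The program only requires it to be affine in the costs, so that IPS estimates it without bias.

## 7 Conclusion and future works

For linear softmax comparators and Lipschitz feedback-free regularizers, formula (1) gives the optimal worst-case regret of polynomial SQ learners. Under Hypothesis 3.1, it gives that of all polynomial-time learners. The limit depends on the growth of the regularizer and on the feedback model. Missing-feedback samples do not change it.

These are worst-case results. They are consistent with the reported advantage of reverse KL, but they make no claim about a particular dataset. Algorithm 1 needs the full logging policy and takes time exponential in $k$. It remains open to remove these restrictions, to treat regularizers of superlinear growth, and to replace Hypothesis 3.1 by a worst-case assumption.

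## Appendix A: Proof of Theorem 4.1

Program (3) is feasible, and it is bounded below because $0\in\mathcal N$. Its dual maximizes
$$\min_a\mathbb EC_a-\mathbb EJ_C(z+Y)$$
over laws of $(C,Y)$ on $\{-1,0\}^k\times\mathcal N$ with $\mathbb EY=0$ and $\mathbb E[YC^\top]=0$. Each such pair $(C,z+Y)$ is feasible in (1). Hence the optimal $\gamma$ is at most $\Gamma(p)\le1$.

For $\|z\|\le B$, the constraints at $y=\pm2Be_a$ give
$$2B\,|(b+Ac)_a|\le2+3LB.$$
Thus $\|b+Ac\|_\infty\le1+2L$ at every vertex $c$. The entries of $b$ and $A$ are then bounded by $1+2L$ and $2(1+2L)$ respectively, so $\|g_t\|\le G$.

Both sides of (3) are affine in $c$, so the constraints hold on all of $[-1,0]^k$. By Lipschitz continuity they extend to all $y\in[-2B,2B]^k$ with error $O(B/\sqrt n)$. Evaluating $J$ to accuracy $1/\sqrt n$ affects only the constants.

Fix a comparator $\theta$. Apply the extended constraint with $z=x_t\theta_t$, $y=x_t(\theta-\theta_t)$ and $c=c(x_t,\cdot)$. Given $x_t$ and the past, $b_t$ and $A_t$ are fixed and $\hat c_t$ has mean $c(x_t,\cdot)$. Therefore
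$$\mathbb ER(\hat\pi_t)-R(\pi_\theta)-\mathbb E\,\Omega\big(X\theta,\pi_0(\cdot|X)\big)\le\mathbb E\,\Gamma\big(\pi_0(\cdot|X)\big)+\mathbb E\langle g_t,\theta_t-\theta\rangle+O(B/\sqrt n).$$
For any vectors of norm at most $G$, the projected updates satisfy $\sum_t\langle g_t,\theta_t-\theta\rangle\le BG\sqrt n$ (Zinkevich, 2003). Averaging over $t$ proves the bound.

For the SQ version, query the $d$ coordinates of the expected direction, divided by $G$, at each step. The resulting vector has error at most $G/\sqrt n$, which adds $O(B/\sqrt n)$ to the regret.

With full feedback, round the observed cost vector without bias to a random vertex $c$. In (3), replace $b+Ac$ by a separate vector $b_c$ for each vertex, and use $g_t=x_t^\top b_c$. The dual constraint becomes $\mathbb E[Y|C]=0$, and the same argument gives $\Gamma_{\rm full}$. ∎

## Appendix B: Proof of Theorem 4.2

We use three standard facts.

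**(F1)** Let $\rho$ be a law on a finite set. Suppose a linear functional on a space of functions satisfies $|\mathcal Lq|\le\delta\,\mathbb E_\rho|q|$. Then $\mathcal Lq=\mathbb E_\rho[\phi q]$ for some $\phi$ with $|\phi|\le\delta$. This is the Hahn–Banach theorem.

**(F2)** A polynomial of degree at most $j$ on the uniform cube satisfies $\|q\|_2\le e^j\|q\|_1$ (O'Donnell, 2014, Theorem 9.22).

**(F3)** A polynomial of degree at most $K$ satisfies $\sup|\partial_aq|\le K^2\sup|q|$ on $[-1,1]^k$. This is Markov's inequality in one coordinate.

### B.1 Suppressing the $L_1$ norm of a polynomial

For uniform $u\in\{\pm1\}^{M_0}$, let $g(u)=M_0^{-1/2}\sum_ju_j$.

**Lemma B.1.** *There are absolute constants $0<c_1\le c_2$ and $l_0\ge3$ with the following property. For every $l_1\ge l_0$ and all sufficiently large $M_0$, there are functions $\psi_{l_0},\dots,\psi_{l_1}$ on $\{\pm1\}^{M_0}$ such that:*

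- *(a) $\sum_l|\psi_l|\le1$;*
- *(b) $\mathbb E[\psi_lq]=0$ whenever $\deg q\le4^{l-2}$;*
- *(c) $c_14^{-l}\le\mathbb E[|g|\psi_l]\le\mathbb E[|g||\psi_l|]\le c_24^{-l}$.*

*Proof.* Choose a smooth $\kappa$, compactly supported in $(1,2)$, with $\int\kappa=0$ and $\int\kappa(\xi)\xi^{-2}d\xi>0$. Put
$$\Psi(t)=\int\cos(\xi t)\,\kappa(\xi)\,\xi^{-2}d\xi,\qquad\psi(t)=\Psi''(t)=-\int\cos(\xi t)\,\kappa(\xi)\,d\xi.$$
These are Schwartz functions, $\psi(0)=0$, and $\int|t|\psi(t)\,dt=2\Psi(0)>0$. Since $|\psi(t)|=O(\min(|t|,1/|t|))$, we may rescale $\kappa$ so that $\int|\kappa|\le1$ and $\sum_{l\in\mathbb Z}|\psi(2^lt)|\le\frac12$ for all $t$.

With $\tau=\xi/\sqrt{M_0}$, we have $e^{i\xi g}=\prod_j(\cos\tau+iu_j\sin\tau)$. Its Fourier weight on degrees at most $j$ is
$$\Pr\big[\mathrm{Bin}(M_0,\sin^2\tau)\le j\big]\le2^j\big(1-\tfrac12\sin^2\tau\big)^{M_0}\le2^je^{-\xi^2/4}\qquad\text{if }|\tau|\le1.$$
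The function $\psi(2^lg)$ uses only frequencies with $2^l\le|\xi|\le2^{l+1}$. For large $M_0$ and $\deg q\le j=4^{l-2}$, Cauchy–Schwarz and (F2) give
$$|\mathbb E[\psi(2^lg)q]|\le2^{j/2}e^{-4^l/8}e^j\,\|q\|_1\le e^{-4^l/25}\,\|q\|_1.$$
By (F1), we can subtract from $\psi(2^lg)$ a function bounded by $e^{-4^l/25}$ to obtain $\psi_l$ satisfying (b). These corrections sum to at most $\frac12$ over $l\ge3$, which gives (a).

If $g$ is replaced by a standard Gaussian, then as $l\to\infty$,
$$4^l\,\mathbb E[|g|\psi(2^lg)]\to(2\pi)^{-1/2}\int|t|\psi(t)\,dt>0.$$
The analogous limit with $|\psi|$ is finite. Choose $l_0$ large enough that these expressions are close to their limits and the corrections are negligible compared with $4^{-l}$. The central limit theorem then gives (c) for the finitely many levels $l\le l_1$. ∎

At level $l$, the order of orthogonality is about $4^l$ and the correlation with $|g|$ is about $4^{-l}$. Their product is constant. The next lemma adds these products over arbitrarily many levels.

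**Lemma B.2.** *For every integer $\Lambda\ge1$, there are a perfect square $M_0$ and $c_3>0$ such that the following holds for all large $D$. Let $\mu$ be uniform on $(\{\pm1\}^{M_0})^D$, and let $W(\omega)=\prod_{i=1}^Dg(\omega_i)$. There is a $\Lambda D$-wise uniform law $\mu_0$ with*
$$\mathbb E_{\mu_0}|W|\le e^{-c_3D}\,\mathbb E_\mu|W|.$$

*Proof.* Let $\beta=c_1/c_2$. Choose $\gamma>0$ such that $\sum_{j\le\gamma r}\binom rj\le e^{\beta^2r/16}$ for all integers $r\ge1$. Choose $l_1$ with $\gamma c_1(l_1-l_0+1)/32\ge\Lambda$, and apply Lemma B.1 with a large perfect square $M_0$.

*Levels and signs.* Independently for each block, draw a level $\ell_i$ that equals $l$ with probability $|\psi_l(\omega_i)|$ and equals $0$ with the remaining probability. If $\ell_i=l\ne0$, set $b_i=\operatorname{sign}\psi_l(\omega_i)$. By (b),
$$\mathbb E_\mu\big[1\{\ell_i=l\}\,b_i\,q(\omega_i)\big]=0\qquad\text{if }\deg q\le4^{l-2}.\tag{4}$$
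Under the tilted law $\tilde\mu\propto|W|\mu$, the blocks are still independent and identically distributed. By (c) and $\mathbb E|g|\le1$,
$$m_l:=\tilde\mu(\ell_i=l)\ge c_14^{-l},\qquad\mathbb E_{\tilde\mu}[b_i\mid\ell_i=l]\ge\beta.$$

*One function per level.* Let $n_l$ be the number of blocks at level $l$. If $n_l<Dm_l/2$, put $H_l=0$.

Otherwise, regard the indicator of $\{\sum_{i:\ell_i=l}b_i\ge\beta n_l/2\}$ as a function on $\{\pm1\}^{n_l}$. By Hoeffding's inequality, each Fourier coefficient has absolute value at most $e^{-\beta^2n_l/8}$. Its part of degree at most $\gamma n_l$ is therefore bounded by $\eta_l=e^{-\beta^2n_l/16}$. Subtract that part and divide by $1+\eta_l$ to obtain $H_l$. Then $|H_l|\le1$, and $H_l\ge1-2\eta_l$ wherever the indicator equals one.

Put $\chi=\prod_lH_l$. Under $\tilde\mu$, Hoeffding's inequality shows that, outside an event of exponentially small probability in $D$, every level has $n_l\ge Dm_l/2$ and indicator one. Thus for some $c_3>0$ and all large $D$,
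$$\mathbb E_{\tilde\mu}[1-\chi]\le e^{-c_3D}.\tag{5}$$

*Orthogonality.* Expand $\chi$ as a linear combination of terms $\prod_i1\{\ell_i=l^{(i)}\}\prod_{i\in U}b_i$. In each term, $U$ contains more than $\gamma Dm_l/2$ blocks of every level $l$. Hence
$$\sum_{i\in U}4^{l^{(i)}-2}>\sum_l\frac{\gamma Dm_l}{2}\,4^{l-2}\ge\Lambda D.$$
For a monomial $\prod_iq_i(\omega_i)$ of degree at most $\Lambda D$, some $i\in U$ therefore has $\deg q_i\le4^{l^{(i)}-2}$. By (4) and independence, the term is orthogonal to that monomial.

It follows that $\mu_0=(1-\mathbb E[\chi\mid\omega])\,\mu$ is a $\Lambda D$-wise uniform probability law. Finally, $\mathbb E_{\mu_0}|W|=\mathbb E_\mu|W|\cdot\mathbb E_{\tilde\mu}[1-\chi]$, and (5) completes the proof. ∎

### B.2 Realizing an uncorrelated pair

**Lemma B.3.** *Let $Y$ take finitely many values in $\mathbb Q^k$, and let $f$ map its support to $\mathbb R^k$. Suppose that $\mathbb EY=0$, $\mathbb Ef(Y)=0$ and $\mathbb E[f(Y)Y^\top]=0$.*

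*For every $\varepsilon\in(0,1)$ and integer $\Lambda\ge1$, there are integers $M,D'\ge1$ and $K\ge\Lambda D'$, and a polynomial map $P:\{\pm1\}^M\to\mathbb Q^k$ of degree at most $D'$. There are also jointly distributed $u\in\{\pm1\}^M$, vectors $Y^\circ,F\in\mathbb R^k$, and an event $\mathcal E$ such that:*

- *(a) $u$ is $K$-wise uniform, and $\mathbb E[Fq(u)]=0$ whenever $\deg q\le K$;*
- *(b) $\Pr(\mathcal E)\ge1-\varepsilon$, and given $\mathcal E$, the vector $Y^\circ$ has the law of $Y$ and $F=f(Y^\circ)$;*
- *(c) outside $\mathcal E$, we have $Y^\circ=0$ and $\|F\|_\infty\le\varepsilon$;*
- *(d) $\mathbb E\|P(u)-Y^\circ\|\le\varepsilon$;*
- *(e) every value of $u$ occurs together with $F=0$ with positive probability.*

*Proof.* Apply Lemma B.2 with $2\Lambda$, and set $K=2\Lambda D$ and $D'=D+1$. Asymptotic notation below refers to $D\to\infty$.

**Step 1: scales.** Let $w_0$ be a value of $|W|$ maximizing $w\,\mu(|W|\ge w)$, and let $\mathcal W=\{|W|\ge w_0\}$. The nonzero values of $|W|$ are rational and lie in $[M_0^{-D/2},M_0^{D/2}]$. Integrating the tail gives
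$$\mathbb E_\mu|W|\le(1+D\log M_0)\,w_0\,\mu(\mathcal W).\tag{6}$$
Choose a rational $\delta$ within a factor of two of $e^{-c_3D/2}$. Put $t=\delta w_0$ and $\eta=\delta^{3/2}$.

**Step 2: an auxiliary linear map.** Take $k$ further groups of $m_*^2$ bits. Let $V\in\mathbb R^k$ list their sums divided by $m_*$, and let $\rho$ be its law under uniform bits. Choose $m_*$ even and sufficiently divisible that the support of $\rho$ contains every point $ty/W(\omega)$ with $y\in\operatorname{supp}Y$ and $\omega\in\mathcal W$.

Whenever we specify a law for $V$, the underlying bits are drawn uniformly given $V$. By symmetrization, the conditional mean of a degree-$K$ polynomial in these bits is a polynomial of degree at most $K$ in $V$. It therefore suffices to match moments of $V$.

Let $q$ have degree at most $K$. By (F3), $|q|$ is at least half its maximum over $[-1,1]^k$ on some sub-box of side $1/(2kK^2)$. That maximum is thus $O(K^{2k})$ times the Gaussian $L_1$ norm of $q$. As $m_*\to\infty$, $\mathbb E_\rho|q|$ converges to the Gaussian norm, uniformly on the unit sphere of this finite-dimensional space. Taking $m_*$ large and applying (F3) twice more, we get
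$$\sup_{[-1,1]^k}\ \max\Big(|q|,\ \max_{a,b}|\partial_a\partial_bq|\Big)\le\Xi\,\mathbb E_\rho|q|,\qquad\Xi=O(K^{2k+4}).\tag{7}$$

Put $\alpha=1/(4\Xi)$. By (7) and (F1), there is $\phi$ with $|\phi|\le\frac14$ such that $\alpha q(0)=\mathbb E_\rho[\phi q]$ for all such $q$.

For $\omega\in\mathcal W$, we have $|t/W(\omega)|\le\delta$. Expand $q$ to first order at the origin. The three moment conditions on $Y$ and $f$ cancel the constant and linear terms on the left sides below. Hence (7) and (F1) provide functions $\phi_{\omega,0},\dots,\phi_{\omega,k}$, all bounded by $O(\delta^2)$, with
$$\alpha\big(\mathbb E_Y\,q(tY/W)-q(0)\big)=\mathbb E_\rho[\phi_{\omega,0}\,q],\qquad\alpha\,\mathbb E_Y\big[f_a(Y)\,q(tY/W)\big]=\mathbb E_\rho[\phi_{\omega,a}\,q].\tag{8}$$

**Step 3: one trial.** An *inactive trial* draws $(\omega,V)\sim\mu_0\otimes\rho$ and sets $F=0$. An *active trial* draws from the sum of four measures and records which branch was used.

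| Branch | Measure of $\omega$ | Measure of $V$ at $\omega$ | $F_a$ |
|---|---|---|---|
| Idle | $\mu_0$ | $(1-\phi-\eta)\rho$ | $0$ |
| Miss | $\mu$ restricted to $\mathcal W^c$ | $\alpha\cdot(\text{point mass at }0)+\eta\rho$ | $0$ |
| Hit | $\mu$ restricted to $\mathcal W$ | $\alpha\cdot\mathrm{Law}(tY/W(\omega))$ | $f_a(Y)$ |
| Correction | $\mu$ restricted to $\mathcal W$ | $(\eta-\phi_{\omega,0})\rho$ | $-\phi_{\omega,a}/(\eta-\phi_{\omega,0})$ |

All four measures are nonnegative for large $D$. For each $\omega$, the last three branches together give $V$ the same moments up to degree $K$ as $(\phi+\eta)\rho$. The laws $\mu_0$ and $\mu$ also share their moments up to degree $K$. Thus the total mass is one and the bits of the trial are $K$-wise uniform. By (8), $F$ is orthogonal to all polynomials of degree at most $K$ in these bits.

A hit has probability $\vartheta=\alpha\mu(\mathcal W)$. A correction has probability $\eta\mu(\mathcal W)=o(\vartheta)$, and on that branch $\|F\|_\infty=O(\sqrt\delta)$.

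The output of a trial is $WV/t$, a polynomial of degree $D+1$. On a hit it equals $Y$. Since $\mathbb E_\rho\|V\|\le\sqrt k$, Lemma B.2 and (6) give, for either kind of trial,
$$\mathbb E\big[\|WV/t\|\,1\{\text{no hit}\}\big]\le\frac{2\sqrt k}{t}\big(e^{-c_3D}+\eta\big)\mathbb E_\mu|W|\le\vartheta\cdot\frac{2\sqrt k\,(1+D\log M_0)}{\alpha}\cdot\frac{e^{-c_3D}+\eta}{\delta}=o(\vartheta).\tag{9}$$
The last step holds because $1/\alpha$ is polynomial in $D$, while the final fraction is exponentially small.

**Step 4: repetition.** Run $T=\lceil\log(4/\varepsilon)/\vartheta\rceil$ trials on disjoint sets of bits. Trials are active up to and including the first hit or correction, and inactive afterwards.

Let $u$ collect all the bits, let $P$ be the sum of the outputs, and let $F$ be the sum of the trials' vectors. Let $\mathcal E$ be the event that a hit occurs. Set $Y^\circ$ equal to that hit's output on $\mathcal E$, and to zero otherwise.

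Given the past, each trial has $K$-wise uniform bits, and its vector $F$ is orthogonal to degree $K$. Conditioning on everything before the last trial involved in a product proves (a). We have $\Pr(\mathcal E)\ge1-\varepsilon/4-o(1)$. By (9), $\mathbb E\|P-Y^\circ\|\le T\cdot o(\vartheta)=o(1)$. Thus (b)–(d) hold with room to spare for large $D$.

Finally, with a sufficiently small probability, replace the whole outcome by a uniform $u$ with $F=Y^\circ=0$, counted outside $\mathcal E$. This gives (e) and preserves the other properties. ∎

### B.3 Completion of the proof

**The instances.** Choose a pair $(C,Z)$ in (1) whose value exceeds $\Gamma(p)-\varepsilon/8$. Make three small changes:

- shrink $C$ toward $-\frac12\mathbf 1$;
- round $Z-\mathbb EZ$ without bias to a fine rational grid, obtaining $Y$;
- replace $\mathbb EZ$ by a nearby rational vector $z_0$.

These changes preserve zero covariance. By Lipschitz continuity, we may assume that $(C,z_0+Y)$ has value at least $\Gamma(p)-\varepsilon/4$. Also $\bar c=\mathbb EC$ lies in $(-1,0)^k$.

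Apply Lemma B.3 with $f(y)=\mathbb E[C|Y=y]-\bar c$, a sufficiently small accuracy parameter, and a value of $\Lambda$ to be chosen. Properties (b)–(d) give $\bar c+F\in[-1,0]^k$ and
$$\mathbb EJ_{\bar c+F}\big(z_0+P(u)\big)\le\min_a\bar c_a-\Gamma(p)+\varepsilon/2.\tag{10}$$

Write $z_0+P(u)=\sum_{|U|\le D'}P_Uu^U$, and fix a positive integer $R_0\ge(\sum_U\|P_U\|^2)^{1/2}$. For a secret $s\in\{\pm1\}^N$, generate a logged sample as follows.

1. Draw $(u,F)$ and an independent tuple $I$ of distinct indices. Put $y_j=u_js_{i_j}$.
2. Index the columns of $X$ by the subsets of $[N]$ of size at most $D'$. Column $I(U)=\{i_j:j\in U\}$ equals $P_Uy^U/R_0$. All other columns vanish.
3. Draw $a\sim p$, and draw feedback in $\{-1,0\}$ with mean $\bar c_a+F_a$.

Then $\|X\|\le1$ and $d\le(N+1)^{D'}$. The parameter $\theta=(R_0s^S)_{|S|\le D'}$ has norm $B=R_0\sqrt d$ and satisfies $X\theta=z_0+P(u)$. By (10), regret at most $\Gamma(p)-\varepsilon$ would imply, for every $s$,
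$$\mathbb ER(\hat\pi)\le\min_a\bar c_a-\varepsilon/2.\tag{11}$$

Let $Q_{a,b}$ be the law of $u$ given action $a$ and feedback $b$. The conditional probability of that feedback is affine in $F_a$. So by (a) and (e), every $Q_{a,b}$ is $K$-wise uniform and fully supported.

Define the *null instance* by making $y$ uniform and independent of everything else. Every policy then has risk at least $\min_a\bar c_a$.

The resources of a polynomial learner are at most $T_*=N^{\tau D'}$ for large $N$, where $\tau\ge1$ depends only on the learner.

**SQ learners.** Regard a query as a function $\varphi(I,y,a,b)$ bounded by one. The difference between its planted and null expectations is
$$\sum_{a,b}\Pr(a,b)\sum_{|U|>K}\mathbb E_{Q_{a,b}}[u^U]\ \mathbb E_{I,y}\big[\varphi(I,y,a,b)\,y^Us^{I(U)}\big],$$
where $y$ is uniform in the last expectation.

As a function of $s$, that expectation has $\binom N{|U|}$ Fourier coefficients, each of absolute value at most $\binom N{|U|}^{-1}$. For $N\ge2M$, the mean square of the whole difference over uniform $s$ is therefore at most $4^M/\binom N{K+1}$.

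Fix the learner's randomness and run it with null answers. Append the query $p_{\min}\,b\,\hat\pi(a|X)/p_a$, where $p_{\min}=\min_ap_a$. Its expectation is $p_{\min}R(\hat\pi)$. By Chebyshev's inequality and a union bound, all null answers are accurate to $1/T_*$ except for a fraction
$$\frac{(T_*+1)\,T_*^2\,4^M}{\binom N{K+1}}$$
of the secrets. This fraction tends to zero if $\Lambda\ge3\tau$.

Let the oracle return the null answer whenever it is valid. The learner's risk, averaged over $s$, is then at least $\min_a\bar c_a-o(1)$. This contradicts (11) and proves part 1.

**Polynomial-time learners.** The product $Q=\bigotimes_{a,b}Q_{a,b}$ is fully supported and $K$-wise uniform. Given a planted or null sample for $Q$, draw $(a,b)$ with probability $\Pr(a,b)$ and build $X$ from the corresponding block. This produces a logged sample from the planted or null instance, respectively. Deleting $b$ produces a missing-feedback sample. Hardwiring $O(\log N)$ digits of the probabilities $\Pr(a,b)$ makes the total simulation error $o(1)$.

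Run the learner. On one fresh sample, draw $a'\sim\hat\pi(\cdot|X)$ and accept with probability $-b\,1\{a'=a\}\,p_{\min}/p_a$. The overall acceptance probability is $-p_{\min}\mathbb ER(\hat\pi)$.

By (11), this test has advantage at least $p_{\min}\varepsilon/2-o(1)$. It has circuits of size $N^{O(\tau D')}$, with an absolute constant in the exponent. Taking $\Lambda$ large contradicts Hypothesis 3.1 and proves part 2. ∎

## Appendix C: Proofs of Section 5

We write $r=-C$ for the reward vector, $\bar r=\mathbb Er$, $\sigma=\sigma_p(Z)$ and $w_a=\sigma_a/p_a$. The symbol $\mathbb E_p$ denotes averaging over $a\sim p$. The value of a pair is
$$\mathbb E\langle r,\sigma\rangle-\mathbb E\Omega-\max_a\bar r_a.$$

**Proof of Proposition 5.1.** The expression in braces in (2) is convex in $c$, so its maximum over $[-1,0]^k$ occurs at a vertex. This proves the regret claim for the minimizing $q$. Since $\min_a\mathbb EC_a\le\mathbb E\langle C,q\rangle$, it also shows that $\Gamma(p)$ is at most the right side of (2).

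By the minimax theorem, that right side equals $\min_a\mathbb EC_a-\mathbb E\inf_zJ_C(z)$ for some law on the vertices. Choose near-minimizers $z_c$. Given $C=c$, let $Z=z_c$ with probability $1-\delta$, and $Z=-(1-\delta)z_c/\delta$ otherwise. Then $\mathbb E[Z|C]=0$. Since $J$ is bounded, letting $\delta\to0$ proves (2).

For KL regularization, $-\inf_zJ_c(z)=\lambda\log\mathbb E_pe^{r/\lambda}$. Taking $r$ uniform on $\{0,1\}^k$ gives a positive value by the strict form of Jensen's inequality. For uniform $p$, symmetry and convexity allow $q=p$, which gives the stated formula. ∎

**Proof of Proposition 5.2.** For the upper bounds it suffices to take $\lambda\le1$. Since $1-w\le h(\lambda)-\lambda\log w$ for all $w>0$,
$$\langle r,\sigma-p\rangle=\mathbb E_p[(1-r)(1-w)]\le h(\lambda)+\lambda\,\mathrm{KL}(p\|\sigma)+\lambda\,\mathbb E_p[r\log w].\tag{12}$$

Let $(r,Z)$ be uncorrelated, and put $v=\langle p,\bar r\rangle$. If $v=0$, the value is nonpositive. Otherwise, let $q_a=p_a\bar r_a/v$. Use $\log w_a=Z_a-\Phi_p(Z)$ and $\Phi_p(Z)\ge\langle q,Z\rangle-\mathrm{KL}(q\|p)$. Zero covariance cancels the terms linear in $Z$, leaving
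$$\mathbb E\,\mathbb E_p[r\log w]\le v\,\mathrm{KL}(q\|p)\le v\log\frac{\max_a\bar r_a}{v}\le\max_a\bar r_a-v.$$
Together with (12), this gives $\Gamma(p)\le h(\lambda)$.

For the lower bound, let $r=e_a$ with $a$ uniform. Given $a$, let $Z=t_ae_a$ with probability $1-\delta$, and $Z=-(1-\delta)t_ae_a/\delta$ otherwise, where $t_a\ge0$. Then $\mathbb E[Z|a]=0$. The conditional mean of the reverse KL divergence is at most
$$\Phi_p(t_ae_a)=\log\frac{1-p_a}{1-v_a},\qquad v_a=\sigma_p(t_ae_a)_a.$$
Choose $t_a$ so that $1-v_a=\min(\lambda,1-p_a)$, and let $\delta\to0$. Label $a$ contributes at least $p_a+(1-p_a)\,h(\lambda/(1-p_a))$. Averaging and subtracting $\max_a\bar r_a=1/k$ gives the lower bound.

Finally, let $\mathcal G(\theta)=\mathbb E\big[-c\log(\pi_\theta(a|X)/\pi_0(a|X))\big]$, where the expectation is over a logged sample. This function is concave, vanishes at zero, and has stochastic gradients of norm at most $\sqrt2$. The averaged projected iterate $\hat\theta$ therefore satisfies
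$$\mathbb E\,\mathcal G(\hat\theta)\ge\max(\mathcal G(\theta),0)-B\sqrt{2/n}\ge\lambda\,\mathcal G(\theta)-B\sqrt{2/n}.$$
The inequality $\log w\le w-1$ gives $\mathcal G(\hat\theta)\le R(\pi_0)-R(\pi_{\hat\theta})$. Combining these bounds with the expectation of (12) proves the regret bound. ∎

**Proof of Theorem 5.3.** Put $\ell=1-1/k$ and $\epsilon=1/(5k)$, so that $\lambda=\ell(1-\epsilon)$. Asymptotic notation refers to $\lambda'\to\infty$ with $k$ fixed.

*Lower bound on $\Gamma$.* Define a pair by mixing two components.

- With probability $1-\delta$, let $r$ be a uniform binary vector with $k/2$ ones, and let $Z=t(r-\frac12\mathbf 1)$.
- With probability $\delta$, let $r=e_a$ for uniform $a$, and let $Z=-T(e_a-\frac1k\mathbf 1)$.

Then $\mathbb EZ=0$ and
$$\mathbb E[rZ^\top]=\Big(\frac{(1-\delta)t}{4\ell}-\frac{\delta T}{k}\Big)\Big(I_k-\frac1k\mathbf 1\mathbf 1^\top\Big).$$
Choose $T$ to make this matrix vanish.

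On the first component, the reward is $\frac12+\frac12\tanh(t/2)$ and both divergences are at most $t^2/8$. On the second, reverse KL is at most $T/k$ and KL is at most $\log k$. Also $\max_a\bar r_a\le\frac12$. Letting $\delta\to0$ gives
$$\Gamma(p)\ge\tfrac12\tanh(t/2)-(1-\epsilon)\frac t4-(\lambda+\lambda')\frac{t^2}8.$$
Taking $t=\epsilon/\lambda'$ yields
$$\lambda'\,\Gamma(p)\ge\epsilon^2/8-o(1).\tag{13}$$

*Upper bound on $\Gamma_{\rm full}$.* Consider a pair of positive value with $r\in\{0,1\}^k$ and $\mathbb E[Z|r]$ constant. Let $\xi=r-\langle p,r\rangle\mathbf 1$ and $\bar\xi=\mathbb E\xi$. The value equals
$$\mathbb E\langle\xi,\sigma\rangle-\mathbb E\Omega-\max_a\bar\xi_a.$$
Pinsker's inequality gives $\langle\xi,\sigma\rangle-\Omega\le1/(8\lambda')$. Since the coordinates of $\bar\xi$ sum to zero, positivity of the value forces $\|\bar\xi\|_\infty\le k/(8\lambda')$. For $a'\ne a$, we have $\bar\xi_a-\bar\xi_{a'}\ge2\Pr(r=e_a)-1$. Hence $\Pr(r=e_a)\le0.6$ for large $\lambda'$.

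Define
$$\zeta=\xi\,1\{\|r\|_1=1\},\qquad\beta=\bar\xi+3\epsilon(\zeta-\mathbb E\zeta),\qquad\gamma=\xi-\beta.$$
Each of these vectors has coordinate sum zero, and $\mathbb E\gamma=0$. For large $\lambda'$, every coordinate of $\gamma$ is at most $\lambda$:

- If $r=e_a$, then $\xi_a=\ell$ and $\mathbb E\zeta_a\le0.6\ell$. Thus $\beta_a\ge1.2\epsilon\ell-o(1)\ge\epsilon\ell$.
- Otherwise, $\xi_a\le1-2/k$ and $\beta_a\ge-3\epsilon-o(1)$. Since $4\epsilon<1/k$, we get $\gamma_a\le\ell-\epsilon\le\lambda$.

Because $w-1-\log w$ is nonnegative and has $p$-mean $\mathrm{KL}(p\|\sigma)$,
$$\langle\gamma,\sigma\rangle-\lambda\,\mathrm{KL}(p\|\sigma)\le\mathbb E_p[\gamma\log w]=\langle\gamma,Z\rangle/k.$$
The right side has mean zero. This is where we use that $\mathbb E[Z|r]$ is constant, since $\gamma$ is a nonlinear function of $r$.

For the remaining part, the variational formula for KL gives
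$$\langle\beta,\sigma\rangle-\lambda'\,\mathrm{KL}(\sigma\|p)\le\lambda'\log\mathbb E_pe^{\beta/\lambda'}\le\frac{(1+o(1))\,\|\beta\|^2}{2k\lambda'}.$$
Since $\|\zeta\|\le1$, we have $\mathbb E\|\beta\|^2\le9\epsilon^2+o(1)$. All error terms are uniform over the pair, and $\max_a\bar\xi_a\ge0$. Therefore
$$\lambda'\,\Gamma_{\rm full}(p)\le\frac{9\epsilon^2}{2k}+o(1).\tag{14}$$
The ratio of the leading terms in (13) and (14) is $k/36$, which proves the theorem. ∎
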